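# Alignment Versus Prompt Length: Exact Generalization Limits for In-Context Learning Under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for in-context learning (ICL) on non-i.i.d. prompts have two terms: a discrepancy $\Delta$ between the demonstrations and the query, and a sampling error that decreases with the number $N$ of demonstrations. We determine the exact trade-off between them under arbitrary dependence. Suppose that appending a demonstration changes the model's loss by $O(1/N)$. Then, for every integer $J\ge1$, the query risk can be estimated from the prompt to within $(2J-1)\Delta+O(N^{-\alpha_J})$, where $\alpha_J=\frac13,\frac37,\frac7{15},\dots$. This trade-off is optimal in both the coefficient and the exponent, even for one-layer Transformers. In particular, the accuracy $\Delta+O(N^{-1/2})$ available for independent demonstrations is impossible under dependence. The rate $N^{-1/2}$ costs a factor of order exactly $\log\log N$ on the discrepancy. We also prove that, along every prompt, the total movement of a causal Transformer's prediction is polynomial in its attention logit bound. This gives a dimension-free rate $\tilde O(\Delta+N^{-1/2})$ at most prompt lengths, without the usual exponential dependence on the logits.

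## Introduction

In-context learning lets a frozen Transformer perform a task from the demonstrations in its prompt (Brown et al. 2020). These demonstrations are seldom independent, since a later one may be written, retrieved or generated in response to the earlier ones. A theory for such prompts has to say how much the demonstrations reveal about the model's risk on the query.

Shen, Wang, and Xiang (2026) approach this question through algorithmic stability and the discrepancy of Kuznetsov and Mohri (2018). They single out two factors, the number of demonstrations and their alignment with the query. Apart from a random-feature error, their bound reads

$$\text{query risk}\le\text{empirical term}+\text{stability}+\text{discrepancy}+O(N^{-1/2}).$$

Their empirical term is an average of conditional expectations, so it cannot be evaluated from a prompt. This leaves open what accuracy an observable quantity can achieve. A second difficulty is that stability constants for softmax attention grow exponentially with the logits. They become vacuous once the logits reach order $\log N$, the scale needed to attend to a single demonstration (Li et al. 2023).

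In this work, we settle the first question for stable learners and remove the second difficulty at most prompt lengths. We assume neither stationarity nor mixing.

The contributions are the following.

- **An exact trade-off.** For a learner with stability $\beta$, the best possible accuracy is of order
$$\inf_{J\ge1}\{J\Delta+\beta^{\alpha_J}\},\qquad \alpha_J=\frac{2^J-1}{2^{J+1}-1}.$$
When $\Delta=\beta^\theta$ with $\alpha_{J-1}<\theta<\alpha_J$, it equals $(2J-1+o(1))\Delta$. The lower bound holds against all estimators and is realized by a one-layer Transformer of polynomial width. For $\beta\asymp1/N$ the trade-off is as follows.

| Coefficient allowed on $\Delta$ | Best possible rate |
|---|---|
| $1\le C<3$ | $N^{-1/3}$ |
| $3\le C<5$ | $N^{-3/7}$ |
| $5\le C<7$ | $N^{-7/15}$ |
| $\Theta(\log\log N)$ | $N^{-1/2}$ |

- **Polynomial dependence on the logits.** Consider a depth-$L$ causal Transformer with logits bounded by $B$. Over the second half of any prompt, its loss on any query moves by at most $O(B)^L$ in total. We deduce a generalization bound that stays informative for $B=\mathrm{polylog}(N)$. As a function of this total movement, the bound is optimal up to a logarithm.

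## Related Work

For independent data, stability under replacement of one example controls the error of the in-sample loss (Bousquet and Elisseeff 2002; Feldman and Vondrák 2019). The moment inequality of Bousquet, Klochkov, and Zhivotovskiy (2020) does not need identical distributions, and it gives accuracy $\Delta+O(\beta\log N+N^{-1/2})$. Mohri and Rostamizadeh (2010) treat stationary mixing sequences, and Nakul, Muthukumar, and Pananjady (2026) study estimates that leave out a window of dependent data. Kuznetsov and Mohri (2018) develop the discrepancy framework for non-mixing processes.

The closest estimator is OEUVRE (Pardeshi, Wilder, and Singh 2025). It improves on prequential evaluation (Dawid 1984) by testing consecutive models on the same example. It attains error $O(\sqrt\beta)$ on i.i.d. data by a martingale argument, so our upper bound at $\Delta=0$ is essentially theirs. Our contribution is the dependence on $\Delta$ and the lower bounds.

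Hahn (2020) and Li et al. (2023) prove $O(1/N)$ stability of Transformers, with constants exponential in the logits. Hahn and Rofin (2024) remove this dependence in the first layer for most uniformly random inputs. Our bound on total movement covers all layers and every input.

Several of our tools are borrowed. The telescoping estimator follows multilevel Monte Carlo (Giles 2008). Grids like ours appear in learning with few switches or batches (Cesa-Bianchi, Dekel, and Shamir 2013; Perchet et al. 2016). The lower bound combines Le Cam's method with selection in hindsight, as in adaptive data analysis (Dwork et al. 2015). The log-normalizer is a standard potential for exponential weights (Cesa-Bianchi and Lugosi 2006).

## Preliminaries

### In-Context Learning Setting

A prompt is a sequence of demonstrations $Z_1,\dots,Z_N$ with an arbitrary joint law. A learner $\mathcal A$, such as a frozen Transformer, maps each prefix to a predictor $h_t=\mathcal A(Z_1,\dots,Z_t)$. Let $\mathcal H$ be the set of predictors it can produce. Losses satisfy $\ell(h,z)\in[0,1]$. We write $\ell_h=\ell(h,\cdot)$ and $Pf=\int f\,dP$.

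Let $P_t$ be the conditional law of $Z_t$ given the preceding demonstrations. The query has a law $Q$ that may depend on the prompt, the usual choice being $Q=P_{N+1}$. The **query risk** is $R(h)=Q\ell_h$, and our target is $R(h_N)$.

An **estimator** is any possibly randomized function of the prompt. It knows the learner and the loss, but not the laws $P_t$ or $Q$.

### Discrepancy and Alignment

We use the two-sided discrepancy of the last $k$ demonstrations:

$$\mathrm{disc}_k=\sup_{h\in\mathcal H}\Big|Q\ell_h-\frac1k\sum_{t=N-k+1}^NP_t\ell_h\Big|.$$

**Definition 1 (Alignment).** *The process is $\Delta$-aligned if, almost surely, $|(P_t-Q)\ell_h|\le\Delta$ for all $t\le N$ and $h\in\mathcal H$. It is strongly $\Delta$-aligned if the same inequality also holds for the functions $|\ell_h-\ell_{h'}|$, with $h,h'\in\mathcal H$.*

Alignment implies $\mathrm{disc}_k\le\Delta$ for every $k$, so our lower bounds also apply to guarantees stated with averaged discrepancies. It constrains only conditional mean losses and permits unbounded memory. Strong alignment adds a disagreement discrepancy of the kind used in domain adaptation (Mansour, Mohri, and Rostamizadeh 2009). Among our upper bounds, only Theorem 7 needs it.

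## From Prefix Stability to Generalization Bounds

Throughout this section, $0<\beta\le1/4$ and $N\ge4/\beta$.

### Algorithmic Stability

**Definition 2 (Prefix Stability and Path Length).** *A learner is $\beta$-prefix-stable if, for every prompt and every $z$,*

$$|\ell(h_t,z)-\ell(h_{t-1},z)|\le\beta\qquad(N/2<t\le N).$$

*It has path length at most $V$ if the sum of these differences over $N/2<t\le N$ is always at most $V$.*

Our upper bounds only involve appending a demonstration. The learners in Theorem 3 are also **uniformly stable** in the classical sense: replacing any one of the $N$ demonstrations changes every loss by at most $\beta$.

### Generalization Bounds by Multilevel Validation

Choose window lengths $1\le k_1\le\dots\le k_J\le N/2$ and set

$$d_j=\ell_{h_{N-k_j}}-\ell_{h_{N-k_{j+1}}}\quad(j<J),\qquad d_J=\ell_{h_{N-k_J}}.$$

The estimator evaluates each $d_j$ on the demonstrations that arrive after $d_j$ is determined:

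$$\widehat R=\sum_{j=1}^J\frac1{k_j}\sum_{t=N-k_j+1}^Nd_j(Z_t).\tag{1}$$

For a causal Transformer, this takes at most $2\sum_jk_j$ queries against prefixes of a single key–value cache.

To choose the windows, put

$$\varepsilon=\beta^{\alpha_J},\qquad a=\varepsilon/\beta,\qquad b_j=a^{2-2^{1-j}}\quad(0\le j\le J).\tag{2}$$

Then $b_0=1$, $b_j=a\sqrt{b_{j-1}}$ and $b_J=\varepsilon^{-2}\le1/\beta$. Let $\widehat R_J$ be the estimator (1) with $k_j=\lceil4^{j-J}b_j\rceil$.

**Theorem 1 (Generalization Under Arbitrary Dependence).** *Let the learner be $\beta$-prefix-stable. For every process, every $J\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|R(h_N)-\widehat R_J|\le\underbrace{\mathrm{disc}_{k_J}+2\sum_{j<J}\mathrm{disc}_{k_j}}_{\text{at most }(2J-1)\Delta\text{ under alignment}}+\;10\,\beta^{\alpha_J}\sqrt{\log(2/\delta)}.\tag{3}$$

The best $J$ depends on $\Delta$. An argument in the spirit of Lepski (1991) removes the need to know it.

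**Corollary 2 (Unknown Discrepancy).** *Fix $J_*\ge1$. There is an estimator, not depending on $\Delta$, whose error on every $\Delta$-aligned process is, with probability at least $1-\delta$, at most*

$$\min_{J\le J_*}\Big\{(2J-1)\Delta+20\,\beta^{\alpha_J}\sqrt{\log(2J_*/\delta)}\Big\}.$$

### Matching Lower Bounds

Each extra level in (3) improves the exponent and costs another $2\Delta$. No estimator can avoid this cost. Note that $\alpha_0=0$.

**Theorem 3 (Lower Bounds).** *Let $g$ be either of the following.*

1. *$g=\dfrac{(2J-1)\Delta}{1+4/q}$, where $J\ge1$ and $q\ge4$ are integers, $\beta\le2^{-2^J}$, and $0<\Delta\le2^{-11}\beta^{\alpha_{J-1}}/q$.*
2. *$g=2^{-11}\sqrt\beta$, with $\Delta=0$ and $q=4$.*

*Then there is a one-layer Transformer with uniform attention and a ReLU feed-forward network of width $\mathrm{poly}(N,q)$ that is $\beta$-prefix-stable and uniformly stable for the absolute loss, and has the following property. For every estimator, some $\Delta$-aligned process satisfies*

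$$\Pr\big(|\widehat R-R(h_N)|\ge g\big)\ge2/5.$$

*In case 2, both the in-sample loss and the leave-one-out loss underestimate the risk by at least $1/150$ in expectation.*

In the construction, some demonstrations introduce a rule chosen with hindsight, so the earlier demonstrations say nothing about its risk. The later ones hide that risk through a bias of size $\Delta$. The bias is needed only until too few demonstrations remain to detect the rule's effect. The same allowance $\Delta$ can then hide a second rule on a shorter time scale, and so on. The hidden risks add up, while the discrepancy never exceeds $\Delta$.

Let $\mathcal E(\beta,\Delta)$ be the minimax accuracy. This is the infimum of the numbers $e$ such that every $\beta$-prefix-stable learner admits an estimator with $\Pr(|\widehat R-R(h_N)|>e)\le1/4$ on all $\Delta$-aligned processes. Combining Theorems 1 and 3 gives our main result.

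**Theorem 4 (The Exact Trade-off).** *Uniformly over $0<\beta\le1/4$, $N\ge4/\beta$ and $0\le\Delta\le1$, and with absolute implied constants,*

$$\mathcal E(\beta,\Delta)\asymp\inf_{J\ge1}\{J\Delta+\beta^{\alpha_J}\}.\tag{4}$$

*Moreover:*

1. *If $\Delta\le\sqrt\beta$, then $\mathcal E(\beta,\Delta)\asymp\sqrt\beta+\Delta\log\log(1/\beta)$.*
2. *If $\alpha_{J-1}<\theta<\alpha_J$, then $\mathcal E(\beta,\beta^\theta)/\beta^\theta\to2J-1$ as $\beta\to0$.*
3. *If $\mathcal E(\beta,\Delta)\le C\Delta+O(\beta^\theta)$ uniformly in $\Delta$, with $C<2J+1$, then $\theta\le\alpha_J$.*

On independent demonstrations, the Transformers of Theorem 3 have in-sample accuracy $\Delta+O(\beta\log N+N^{-1/2})$. Both the square root on $\beta$ and the growing coefficient on $\Delta$ are therefore caused by dependence.

## Analysis of Multi-Layer Transformers

### Stability Along an Arbitrary Prompt

We consider a causal Transformer with $L$ layers and $H$ heads. Each demonstration and each query has between $1$ and $m$ tokens. A layer updates the state $x_p$ of token $p$ by

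$$o_{p,i}=\frac{\sum_{p'\le p}e^{s_i(x_p,x_{p'})}v_i(x_{p'})}{\sum_{p'\le p}e^{s_i(x_p,x_{p'})}},\qquad x_p\leftarrow\Phi(x_p,o_{p,1},\dots,o_{p,H}).$$

The maps may differ between layers. The map $\Phi$ includes the projections, skip connection, normalization and feed-forward network. As in Shen, Wang, and Xiang (2026), there is no positional encoding, so the query's input embeddings do not depend on the prompt length.

**Assumption 1 (Boundedness).** *There are $\Lambda\ge1$ and $B\ge\max\{1,\log2m\}$ such that, in some norm and on all states that occur:*

1. *$|s_i|\le B$ and $|s_i(x,y)-s_i(x',y')|\le B(\|x-x'\|+\|y-y'\|)$.*
2. *$\|v_i\|\le1$, and $v_i$ is $1$-Lipschitz.*
3. *$\Phi$ is $\Lambda$-Lipschitz, and the loss is $1$-Lipschitz in the final states of the query tokens. Here a tuple of vectors carries the maximum of their norms.*

For states in the Euclidean unit ball, dot-product attention satisfies the first condition whenever $B\ge\|W_Q^\top W_K\|/\sqrt{d_k}$.

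**Lemma 5 (Stability and Path Length of Transformers).** *Under Assumption 1, the Transformer is $\beta$-prefix-stable and has path length at most $V$, where*

$$\beta=\frac{m\,e^{2B}(5\Lambda B)^L}{N},\qquad V=(9\Lambda mHB)^L.$$

The second bound has no factor $e^{B}$. A new demonstration can take substantial attention only by multiplying the softmax normalizer, and the logarithm of the normalizer has range $O(B)$. The proof carries this observation through the layers, where the query's own state also moves.

### Generalization Bounds for Multi-Layer Transformers

Theorem 1 with $J=\lceil\log_2\log_2N\rceil$, for which $\beta^{\alpha_J}\le\sqrt{2\beta}$, gives a bound at any prescribed length.

**Corollary 6.** *Under Assumption 1, suppose the $\beta$ of Lemma 5 is at most $1/4$. For every $\Delta$-aligned process, with probability at least $1-\delta$,*

$$|R(h_N)-\widehat R_J|\le2\lceil\log_2\log_2N\rceil\,\Delta+15\sqrt{\frac{m\,e^{2B}(5\Lambda B)^L\log(2/\delta)}N}.$$

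To remove the exponential, we average over prompt lengths. Let $N$ be a multiple of $4$. For $3N/4<n\le N$, let $\widehat R(n)$ be the estimator (1) applied to the first $n$ demonstrations, with $k_j=2^{j-1}$ and $J=\lfloor\log_2N\rfloor-1$. It has no tuning parameters.

**Theorem 7 (Generalization With Sharp Attention).** *For every learner with path length at most $V$, where $V\ge1$, and every strongly $\Delta$-aligned process,*

$$\frac4N\sum_{3N/4<n\le N}\mathbb E\,|R(h_n)-\widehat R(n)|\le\Big(6\Delta+3\sqrt{V/N}\Big)\log_2N.\tag{5}$$

*For a Transformer satisfying Assumption 1, one may take $V=(9\Lambda mHB)^L$.*

The bound applies to exact softmax attention and does not involve the dimension. For fixed $L,m,H,\Lambda$ and $B=\mathrm{polylog}(N)$, it is $\tilde O(\Delta+N^{-1/2})$. Both the term $\sqrt{V/N}$ and the averaging over lengths are necessary.

**Proposition 8.** *The following hold over strongly $0$-aligned processes.*

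1. *For $16\le V\le N/4$, there is a one-layer Transformer of path length at most $V$ with this property: for any estimators $\widehat R(n)$ based on $Z_1,\dots,Z_n$, some process makes the left side of (5) at least $2^{-15}\sqrt{V/N}$.*
2. *There is a Transformer with $L=m=H=1$, $\Lambda=O(1)$ and $B=\log N$ with this property: for any estimator of $R(h_N)$, some process makes the error at least $2^{-10}$ with probability at least $2/5$.*

## Conclusion

Under arbitrary dependence, alignment and prompt length do not contribute separately to the generalization error. A faster rate in $N$ requires a larger coefficient on the discrepancy, and the optimal coefficients are the odd integers. Multilevel validation attains this trade-off, whereas in-sample and leave-one-out losses can fail even under perfect alignment. For causal Transformers, the guarantee extends to sharp attention at most prompt lengths.

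Our lower bounds use width polynomial in $N$, so they do not exclude better dimension-dependent bounds for narrow models. Lemma 5 is exponential in depth. It also does not cover positional schemes that keep constant attention on the latest demonstration.

## Appendix A: Proofs for Stable Learners

### A.1 Proof of Theorem 1

The windows are nondecreasing, and $k_J\le\lceil1/\beta\rceil\le N/2$. Put

$$\bar P_j=\frac1{k_j}\sum_{t>N-k_j}P_t,\qquad G_t=\sum_j\mathbf 1\{t>N-k_j\}\frac{d_j}{k_j}.$$

Since $\sum_jd_j=\ell_{h_{N-k_1}}$,

$$R(h_N)-\widehat R=\big[R(h_N)-R(h_{N-k_1})\big]+\sum_j(Q-\bar P_j)d_j+\sum_t\big[P_tG_t-G_t(Z_t)\big].\tag{6}$$

In absolute value, the first term is at most $\beta k_1\le\varepsilon+\beta\le2\varepsilon$, and the second is at most the discrepancy term in (3).

The function $G_t$ is determined by $Z_1,\dots,Z_{t-1}$, so the third term is a sum of martingale differences. For $j<J$, stability gives $\|d_j\|_\infty\le\beta(k_{j+1}-k_j)\le c_j$, where $c_j=\beta4^{j+1-J}b_{j+1}$. Set $c_J=1$. By (2),

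$$\frac{c_j}{\sqrt{k_j}}\le4\cdot2^{j-J}\varepsilon\quad(j<J),\qquad\frac{c_J}{\sqrt{k_J}}\le\varepsilon.$$

We have $\|G_t\|_\infty\le\sum_j\mathbf 1\{t>N-k_j\}c_j/k_j$. By the triangle inequality, this deterministic sequence has $\ell_2$ norm at most $\sum_jc_j/\sqrt{k_j}\le5\varepsilon$. The Azuma–Hoeffding inequality bounds the third term by $5\varepsilon\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. Finally, $2+5\sqrt{2\log(2/\delta)}\le10\sqrt{\log(2/\delta)}$. ∎

### A.2 Proof of Corollary 2

Write $R=R(h_N)$ and $e_J=10\beta^{\alpha_J}\sqrt{\log(2J_*/\delta)}$. Set $T_{J_*}=\widehat R_{J_*}$. For $J<J_*$, let $T_J$ be the projection of $T_{J+1}$ onto $[\widehat R_J-e_J,\widehat R_J+e_J]$. The estimator is $T_1$.

By Theorem 1 and a union bound, with probability at least $1-\delta$ the $J$-th interval contains a point within $(2J-1)\Delta$ of $R$ for every $J\le J_*$. Hence $|T_J-R|\le(2J-1)\Delta+2e_J$. For $J<J_*$, the projection $T_J$ lies between $T_{J+1}$ and that point, so also

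$$|T_J-R|\le\max\{|T_{J+1}-R|,(2J-1)\Delta\}.$$

Use the first inequality at the minimizing $J$ and the second at all smaller indices. ∎

### A.3 Proof of Theorem 3

Put $\rho=1/q$, $M=128qN^3$ and $K=\beta N/8$. The construction has $r\le N$ levels. Level $i$ has a time window $I_i$, an amplitude $A_i>0$, and a bias $\eta_i\in(0,\rho/2]$ that is a multiple of $1/M$. The windows $I_r,\dots,I_1$ are consecutive, in that order, and end at time $N$. We will ensure that

$$A_i\le\beta|I_i|/16,\qquad\sum_iA_i\le1/2.\tag{7}$$

**The Transformer.** A demonstration consists of an input $(x_1,\dots,x_r)\in[2M]^r$, a label $-Y/2$ with $Y\in\{0,1\}$, and an optional annotation $(i,u)$. Here $u\subset[2M]$ has size $2\rho M$. A query presents only the input.

Given $t$ demonstrations, let $F_i$ be the number of level-$i$ annotations divided by $t+1$. Let $f_i(x)$ be the number of those whose set contains $x$, also divided by $t+1$. The model predicts

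$$h(x_1,\dots,x_r)=\sum_iw_i(x_i),\qquad w_i(x)=\big(Kf_i(x)-(KF_i-A_i)_+\big)_+.\tag{8}$$

To implement it, embed each demonstration as one token, holding $(1,\mathbf 1_u)$ in block $i$ if it is annotated with $(i,u)$. Embed the query by one-hot vectors in separate coordinates. Uniform attention at the query then returns all the $F_i$ and $f_i(x)$. A ReLU network of width $O(rM)$ evaluates (8), using

$$w_i(x_i)=\sum_x\big(w_i(x)+\mathbf 1\{x=x_i\}-1\big)_+.$$

Appending the $t$-th demonstration, or replacing one of $t$ demonstrations, changes each of the vectors $(F_i)_i$ and $(f_i(x_i))_i$ by at most $2/(t+1)$ in $\ell_1$. For $t>N/2$, the prediction therefore changes by at most $4K/(t+1)\le\beta$. This proves both stability claims.

If $F_i>0$, considering the cases $KF_i\le A_i$ and $KF_i>A_i$ shows that $w_i(x)\le A_if_i(x)/F_i$. If $F_i=0$, then $w_i=0$. Thus every predictor in $\mathcal H$ satisfies

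$$0\le w_i\le A_i,\qquad\sum_xw_i(x)\le2\rho MA_i.\tag{9}$$

Its absolute loss is $h+Y/2\in[0,1]$.

**The processes.** A process is indexed by a sign $\sigma\in\{\pm1\}$ and sets $S_i\subset[2M]$ of size $M$. At the start of $I_i$, draw $u_i$ uniformly among the sets of size $2\rho M$ that satisfy

$$|u_i\cap S_i|=(\rho+\sigma\eta_i)M$$

and contain no earlier input $x_{t,i}$. Such sets exist, because the earlier inputs lie in $S_i$ and $3M/8\le M-N$. Every demonstration in $I_i$ is annotated with $(i,u_i)$. The demonstrations before $I_r$ have no annotation.

Let $U_i$, $U_i^1$ and $U_i^0$ be the uniform laws on $S_i$, $S_i\cap u_i$ and $S_i\setminus u_i$. Each $x_{t,i}$ is drawn afresh from $U_i$, with one exception. In case 1, for $t\in I_i$, it is drawn from

$$\widetilde U_i=\rho U_i^1+(1-\rho)U_i^0=U_i-\sigma\eta_i(U_i^1-U_i^0).\tag{10}$$

The $Y_t$ are independent bits, with means specified below. Under $Q$, the inputs have the independent laws $U_i$. We draw $Z_{N+1}$ from $Q$, so that $Q=P_{N+1}$.

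By (7), $KF_i\ge A_i$ at time $N$. Hence

$$h_N=\sum_iA_i\mathbf 1\{x_i\in u_i\},\qquad R(h_N)=\tfrac12\mathbb E_QY+\sum_iA_i(\rho+\sigma\eta_i).\tag{11}$$

Call the variables $Y_t$ and $\mathbf 1\{x_{t,i}\in u_i\}$ the *bits* of the prompt. Given $\sigma$, they are independent. A level-$i$ bit is zero before $I_i$. From the start of $I_i$ onward, it has mean $\rho$ when drawn from $\widetilde U_i$ and mean $\rho+\sigma\eta_i$ when drawn from $U_i$.

**Lemma 9.** *Suppose $R(h_N)=R_0+\sigma g'$ for constants $R_0$ and $g'>0$. Suppose also that, for both signs, the law of the bits has KL divergence at most $1/100$ from a common reference law. If $\sigma$ and the $S_i$ are independent and uniform, then every estimator errs by at least $g'$ with probability at least $2/5$.*

*Proof.* Let $\mathbb P_\sigma$ be the law of the prompt, averaged over the $S_i$. Both laws are invariant under permuting $[2M]$ separately at each level. Their total variation distance therefore equals that of the induced laws on orbits.

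If no input repeats within a level, the orbit is determined by the bits, since $|u_i|$ is fixed. Each input is drawn from a law whose atoms are at most $2/M$. A repetition thus has probability at most $rN^2/M\le1/512$. By Pinsker's inequality and the triangle inequality,

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\sqrt{1/200}+2/512<1/5.$$

An estimate with error below $g'$ identifies $\sigma$. Any test for $\sigma$ fails with probability at least $(1-\mathrm{TV})/2\ge2/5$. ∎

In particular, the conclusion holds for some fixed $(\sigma,S_1,\dots,S_r)$. Below we use the bound

$$\mathrm{KL}\big(\mathrm{Ber}(p+\eta)\,\|\,\mathrm{Ber}(p)\big)\le\frac{\eta^2}{p(1-p)}.$$

**Case 1: parameters.** Let $r=J-1$, and define $\varepsilon,a,b_i$ by (2) with $r$ in place of $J$. The hypothesis reads $\Delta\le2^{-11}\rho\varepsilon$. When $r=0$, the sums over levels below are empty.

Since $a\ge\beta^{-1/2}\ge2^{2^r}$, we have $b_{i+1}/b_i=a^{2^{-i}}\ge4$ for $i<r$. The numbers $y_i=2^{r-i}b_i\ge1$ therefore satisfy $y_{i+1}\ge2y_i$ and $y_r=\varepsilon^{-2}\le1/\beta$. Take $|I_i|=\lceil y_i\rceil$. Then

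$$|I_1|+\dots+|I_i|\le4y_i\le N.\tag{12}$$

Define

$$\gamma=\frac{2\Delta}{1+4\rho},\qquad\xi_i=\frac{\rho a}{32y_i}=\frac{\rho\,2^{i-r}}{32\sqrt{b_{i-1}}},\qquad\eta_i=\frac{\lfloor M\xi_i\rfloor}M,\qquad A_i=\frac\gamma{\eta_i}.$$

As $M\xi_i\ge1$, we have $\xi_i/2\le\eta_i\le\xi_i\le\rho/32$. Hence

$$A_i\le\frac{128\,\Delta\beta y_i}{\rho\varepsilon}\le\frac{\beta y_i}{16},\qquad\sum_iA_i\le\frac{\beta y_r}8\le\frac18,$$

which proves (7). Let $Y$ have mean $\frac12+2\sigma\Delta$ under $Q$. Let $Y_t$ have mean $\frac12$ before the windows and mean $\frac12+2\sigma\gamma$ inside them.

**Case 1: alignment.** Before the windows, $(P_t-Q)\ell_h=-\sigma\Delta$ for every $h$. For $t\in I_i$, only level $i$ is reweighted. Conditionally on $u_i$, equation (10) gives

$$\sigma(P_t-Q)\ell_h=\gamma-\Delta+\eta_i(U_i^0w_i-U_i^1w_i).$$

Since $|S_i\setminus u_i|\ge M/2$, the bounds (9) give $0\le U_i^0w_i\le4\rho A_i$ and $0\le U_i^1w_i\le A_i$. The right side thus lies in

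$$[-\Delta,\ (1+4\rho)\gamma-\Delta]=[-\Delta,\Delta].$$

At the first time in $I_i$, averaging over the draw of $u_i$ preserves this bound. So every process in the family is $\Delta$-aligned.

**Case 1: separation and indistinguishability.** By (11), $R(h_N)=R_0+\sigma(\Delta+r\gamma)$ for a constant $R_0$, and

$$\Delta+r\gamma\ge\frac{(2J-1)\Delta}{1+4\rho}=g.$$

As the reference law, take fair $Y_t$, and level-$i$ bits that are zero before $I_i$ and have mean $\rho$ from then on. The true level-$i$ bits differ from this law only after $I_i$. By (12), there are at most $4y_{i-1}$ such times. The $Y_t$ differ from it at no more than $4\varepsilon^{-2}$ times. The KL divergence is therefore at most

$$\sum_{i=1}^r4y_{i-1}\frac{2\xi_i^2}\rho+4\varepsilon^{-2}\cdot64\Delta^2\le\sum_{i=1}^r\frac{\rho\,2^{i-r}}{64}+2^{-18}<\frac1{100}.$$

Lemma 9 completes case 1.

**Case 2.** Take

$$r=1,\qquad|I_1|=\lceil1/\beta\rceil,\qquad A_1=1/16,\qquad\eta_1=\lfloor M\sqrt\beta/64\rfloor/M.$$

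Use fair $Y$ throughout, and always draw the input from $U_1$. Then (7) holds. Given the past, the input and label have exactly their law under $Q$, so the process is strongly $0$-aligned.

The KL divergence from the same reference law is at most $(2/\beta)\cdot8\eta_1^2\le1/256$. By (11), the risk is $R_0+\sigma A_1\eta_1$, and $A_1\eta_1\ge2^{-11}\sqrt\beta$. Lemma 9 applies.

Finally, the in-sample and leave-one-out predictions at $x_{t,1}$ are both at most $A_1\mathbf 1\{x_{t,1}\in u_1\}$, which vanishes before $I_1$. Their expected shortfall is therefore at least

$$(1-|I_1|/N)\,A_1(\rho-\eta_1)\ge\tfrac12\cdot\tfrac1{16}\cdot\tfrac{31}{128}>\tfrac1{150}.\qquad∎$$

### A.4 Proof of Theorem 4

Theorem 1 with $\delta=1/4$ gives, for every $J$,

$$\mathcal E\le(2J-1)\Delta+15\beta^{\alpha_J}.\tag{13}$$

We will also use the identity

$$\beta^{\alpha_J}=\sqrt\beta\,(1/\beta)^{1/(2^{J+2}-2)}.\tag{14}$$

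For the lower bound in (4), case 2 of Theorem 3 gives $\mathcal E\ge2^{-11}\sqrt\beta$. Since $\mathcal E$ is nondecreasing in $\Delta$, it suffices to treat $\Delta\le2^{-13}$. Let $J$ be the largest integer with

$$\beta\le2^{-2^J}\quad\text{and}\quad\Delta\le2^{-13}\beta^{\alpha_{J-1}}.$$

The value $J=1$ qualifies. Case 1 of Theorem 3 with $q=4$ gives $\mathcal E\ge J\Delta/2$. By maximality, either $\beta^{\alpha_J}<2^{13}\Delta$, or $\beta>2^{-2^{J+1}}$. In the second case, (14) gives $\beta^{\alpha_J}\le2\sqrt\beta$. In both cases $J\Delta+\beta^{\alpha_J}=O(\mathcal E)$, which proves (4).

For claim 1, put $u=\log(1/\beta)$. Choosing $2^J\asymp u$ gives the upper bound. For the lower bound, if $2^J>\sqrt u$, then $J\Delta\gtrsim\Delta\log u$. Otherwise, (14) gives $\beta^{\alpha_J}\ge\sqrt\beta\,e^{\sqrt u/4}\gtrsim\Delta\log u$. In addition, $\beta^{\alpha_J}\ge\sqrt\beta$ always holds.

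For claim 2, the upper limit follows from (13). For each fixed $q$, case 1 of Theorem 3 applies once $\beta$ is small, so the lower limit is at least $(2J-1)/(1+4/q)$. Let $q\to\infty$.

For claim 3, suppose $\theta>\alpha_J$. Take $\Delta=\beta^{\theta'}$ with $\alpha_J<\theta'<\min\{\theta,\alpha_{J+1}\}$. Claim 2 then forces $C\ge2J+1$. ∎

## Appendix B: Proofs for Multi-Layer Transformers

### B.1 Proof of Lemma 5

Fix a prompt and a query. By causality, the states of a demonstration do not depend on anything that follows it. Let $x^l_{p,t}$ be the state of query token $p$ after $l$ layers, when $t$ demonstrations precede the query. Put

$$e_t^l=\max_p\|x^l_{p,t}-x^l_{p,t-1}\|,\qquad V_l=\sum_{N/2<t\le N}e_t^l.$$

Then $e_t^0=0$, and the loss changes by at most $e_t^L$ at step $t$.

Fix a query token and a head in layer $l+1$. With $t$ demonstrations, let $D_t$ be its softmax normalizer, and let $\mu_t$ be its total attention weight on $Z_t$. We pass from $t-1$ to $t$ in two steps.

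*Step 1: move the query states, with $Z_t$ still absent.* Each score changes by at most $2Be_t^l$, and each value by at most $e_t^l$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the head's output changes by at most $(1+4B)e_t^l$. The normalizer becomes some $D_t'\ge\exp(-2Be_t^l)\,D_{t-1}$.

*Step 2: insert $Z_t$.* The new output is a convex combination that gives weight $1-\mu_t$ to the previous one, so it moves by at most $2\mu_t$. Also, $D_t'=(1-\mu_t)D_t$.

Together, the two steps give

$$e_t^{l+1}\le\Lambda\big(5Be_t^l+2\max\mu_t\big),\tag{15}$$

$$\mu_t\le-\log(1-\mu_t)\le\log\frac{D_t}{D_{t-1}}+2Be_t^l.\tag{16}$$

The maximum in (15) is over the at most $mH$ pairs of a query token and a head.

For $t>N/2$, we have $\mu_t\le2me^{2B}/N$. Iterating (15) and using $5\Lambda B-1\ge4\Lambda$ gives

$$e_t^L\le\frac{4\Lambda me^{2B}}N\cdot\frac{(5\Lambda B)^L-1}{5\Lambda B-1}\le\frac{me^{2B}(5\Lambda B)^L}N.$$

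This is the first claim.

For the second, note that $D_N\le m(N+1)e^B$ and $D_{\lfloor N/2\rfloor}\ge(N+1)e^{-B}/2$. Summing (16) over $N/2<t\le N$ gives

$$\sum_t\mu_t\le2B+\log2m+2BV_l\le3B+2BV_l.$$

Now bound the maximum in (15) by a sum, and sum over $t$:

$$V_{l+1}\le\Lambda\big(5BV_l+2mH(3B+2BV_l)\big)\le\Lambda mHB\,(9V_l+6).$$

Hence $V_{l+1}+1\le9\Lambda mHB\,(V_l+1)$. Since $V_0=0$, the claim follows. ∎

### B.2 Proof of Theorem 7

Let $\overline{\mathbb E}$ denote expectation over the prompt and an independent uniform $n\in(3N/4,N]$. Put $\nu=4V/N$. The windows satisfy $N/8<k_J\le N/4$, so every prefix used has length greater than $N/2$. Integrating the path-length bound against $Q$ gives, for every prompt,

$$\sum_{N/2<t\le N}Q|\ell_{h_t}-\ell_{h_{t-1}}|\le V.\tag{17}$$

Apply the decomposition (6) at length $n$. By (17), its first term has mean absolute value at most $\min\{1,\nu\}\le\sqrt\nu$. Its second term is at most $(2J-1)\Delta$ in absolute value. Its third term is $\sum_j\zeta_j$, where

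$$\zeta_j=\frac1{k_j}\sum_{t=n-k_j+1}^n\big[P_td_j-d_j(Z_t)\big].$$

For $j<J$, the function $d_j$ is a sum of $k_j$ consecutive increments. Each increment occurs for at most $k_j$ values of $n$. By (17) and strong alignment,

$$p_j:=\overline{\mathbb E}\,\frac1{k_j}\sum_{t=n-k_j+1}^nP_t|d_j|\le k_j\nu+\Delta.$$

The triangle inequality gives $\overline{\mathbb E}|\zeta_j|\le2p_j$. Orthogonality of martingale differences, together with $d_j^2\le|d_j|$, gives $\overline{\mathbb E}|\zeta_j|\le\sqrt{p_j/k_j}$. Use the first bound when $k_j\nu\le\Delta$ and the second otherwise. This yields

$$\overline{\mathbb E}|\zeta_j|\le4\Delta+\sqrt{2\nu}\qquad(j<J).$$

For the last level, $\overline{\mathbb E}|\zeta_J|\le1/(2\sqrt{k_J})\le\sqrt\nu$. The total is at most $6J\Delta+(J+1)\sqrt{2\nu}$. Since $J+1\le\log_2N$ and $\sqrt{2\nu}\le3\sqrt{V/N}$, this proves (5). ∎

### B.3 Proof of Proposition 8

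**Claim 1.** Put $\beta=V/N$, $k=\lceil1/\beta\rceil\le N/8$ and $r=\lfloor N/(8k)\rfloor$. Use $r$ independent levels, each constructed as in case 2 of Theorem 3. Level $i$ now has its own sign $\sigma_i$ and a window of length $2k$. Replace the sum in (8) by the ReLU-computable output

$$\max_i\Big(w_i(x_i)-K\sum_{i'<i}F_{i'}\Big)_+\in[0,1/16].$$

The same $\ell_1$ estimate as before shows that this model is $\beta$-prefix-stable, so its path length is at most $V$.

Suppose $n$ lies in the second half of $I_i$. Then $KF_i\ge1/16$, which switches off the earlier levels, and the later levels have not begun. Thus $h_n=\frac1{16}\mathbf 1\{x_i\in u_i\}$. Up to time $n$, the level-$i$ bits have KL divergence at most $2k\cdot8\eta_i^2\le1/128$ from the reference law. The other levels are independent of level $i$, so they only randomize the estimator.

Apply Lemma 9 to level $i$ of the first $n$ demonstrations. Under the uniform prior on all signs and sets, the expected error at this $n$ is at least $\frac25\,2^{-11}\sqrt\beta$. There are $rk\ge N/16$ such lengths among the $N/4$ in (5). The average error under the prior is therefore at least $2^{-15}\sqrt{V/N}$, and some process in its support does at least as badly.

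**Claim 2.** Use case 2 of Theorem 3 with $|I_1|=1$, $\eta_1=1/64$, $A_1=1/16$ and $K=1/8$. Give annotated tokens the logit $\log N$ and all other tokens the logit $0$. Let $F_1$ and $f_1$ in (8) be the resulting attention averages. Assumption 1 holds in the supremum norm, with $B=\log N$ and $\Lambda=O(1)$.

At length $N$ we have $F_1=1/2$, so (11) still holds. The KL divergence is at most $8\eta_1^2=1/512$. Lemma 9 applies with $g'=A_1\eta_1=2^{-10}$. ∎
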